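# Linear Convergence of Projection onto Minkowski Sums of Arbitrary Closed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Block descent for projecting an exterior point onto a sum of two convex sets is known to converge linearly when one set is strongly convex. We show that in general position no geometric hypothesis is needed. For any number of compact sets, almost every choice of their orientations and almost every exterior point, block descent with a viscosity term converges linearly to a stationary point from every initialization. The sets need not be convex, smooth or subanalytic. All strongly convex summands and one arbitrary summand may keep their given orientations, and for two sets the viscosity term may be omitted. Examples show that the rotations, the exceptional set and the viscosity term cannot be dispensed with. When the summands are convex and all but one are strongly convex, we also give a global rate at every exterior point and prove that its order is optimal.

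## 1. Introduction

Many estimation problems ask for an approximation of a vector by a sum of structured components. Examples include demixing and the evaluation of proximal maps of sums of norms. Given nonempty closed sets $D_1,\dots,D_k\subset\mathbb R^d$, with $k,d\ge2$, and a point $x$, the task is

$$\min_{a\in D_1\times\cdots\times D_k}\ \phi(a)=\tfrac12\|u(a)\|^2,\qquad u(a)=x-\sum_{i=1}^k a_i .$$

We call $u(a)$ the residual, and we call $x$ *exterior* if $x\notin D_1+\dots+D_k$.

Lange, Won & Xu (2019) proposed Algorithm 1 for this problem. Their Theorem 2.1 gives linear convergence at exterior points for two convex sets, one of them strongly convex. For two nonconvex sets, their Theorem 3.1 gives convergence without a rate, assuming positive viscosity, subanalytic sets and one bounded summand. We strengthen the linear convergence theorem in two ways.

**Arbitrary closed sets.** Our main result, Theorem 3.1, obtains a linear rate without strong convexity, convexity or subanalyticity, for any number of summands. In their place we assume general position: we discard a null set of points $x$ and orientations of the summands. One null set serves for all initializations and all choices among tied nearest points. For two sets, one of them strongly convex, nothing has to be rotated. In that case the other set may be any closed set, and the method without viscosity converges linearly at almost every exterior point.

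**Strongly convex sets.** Suppose that the sets are convex and all but one are strongly convex. Let $\kappa$ be the sum of their radii of strong convexity, divided by the distance from $x$ to the Minkowski sum. Theorem 2.1 gives an explicit contraction at every sweep and every exterior point. For large $\kappa$, the worst-case factor is $1-\Theta\big(1/(\kappa\min\{k,\kappa\})\big)$. A single strongly convex summand does not suffice when $k=3$ (Example 5.1).

The main proof treats each iterate, or a nearby auxiliary point, as an exact stationary point of a problem with slightly rotated summands. The stationary configurations of all such problems can be described by Lipschitz coordinates, exactly as many as there are position parameters. The area formula then yields an error bound at almost every position.

---

**Algorithm 1** Block descent (Lange et al., 2019)

**Input:** $a^0\in D_1\times\dots\times D_k$; viscosity $\rho\ge0$.

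For $n=0,1,\dots$, and for $i=1,\dots,k$ in turn, choose any

$$a_i^{n+1}\in P_{D_i}\Big(a_i^n+\tfrac1{1+\rho}\Big[x-\sum_{j<i}a_j^{n+1}-\sum_{j\ge i}a_j^n\Big]\Big).$$

---

Here $P_C(y)$ is the set of points of $C$ nearest to $y$. A sequence $(a^n)$ generated in this way is a *run*. Put $\Delta_i=a_i^{n+1}-a_i^n$. Rearranging the update gives

$$a_i^{n+1}\in P_{D_i}\Big(a_i^{n+1}+\frac{u(a^{n+1})+e_i}{1+\rho}\Big),\qquad e_i=\sum_{j>i}\Delta_j-\rho\Delta_i. \tag{1}$$

Update $i$ minimizes $\phi+\frac\rho2\|a_i-a_i^n\|^2$ over its block, so

$$\phi(a^n)-\phi(a^{n+1})\ge\tfrac\rho2\|a^{n+1}-a^n\|^2. \tag{2}$$

## 2. Sharp Rates for Convex Sets

**Definition 2.1.** A set $C$ is *$\alpha$-strongly convex*, where $\alpha>0$, if for all $c,c'\in C$ and $\lambda\in[0,1]$ it contains the ball with center $\lambda c'+(1-\lambda)c$ and radius $\frac\alpha2\lambda(1-\lambda)\|c-c'\|^2$.

A ball of radius $R$ is $1/R$-strongly convex. The next lemma is standard (see Vial, 1982).

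**Lemma 2.1.** *Let $C$ be nonempty, compact and $\alpha$-strongly convex. For each unit vector $\nu$, the function $\langle\nu,\cdot\rangle$ has a unique maximizer $s(\nu)$ on $C$, and*

$$\langle\nu,s(\nu)-c\rangle\ge\tfrac\alpha2\|s(\nu)-c\|^2\qquad(c\in C).$$

*The map $s$ is $1/\alpha$-Lipschitz.*

*Proof.* Let $s$ be a maximizer. Compare it with the point $\lambda c+(1-\lambda)s+\frac\alpha2\lambda(1-\lambda)\|c-s\|^2\nu$ of $C$, divide by $\lambda$, and let $\lambda\to0$. This gives the inequality and uniqueness. Adding two instances gives $\langle\nu-\nu',s(\nu)-s(\nu')\rangle\ge\alpha\|s(\nu)-s(\nu')\|^2$. □

### 2.1. A Global Contraction

**Theorem 2.1.** *Let $D_m$ be closed and convex, and let $D_i$ be compact and $\alpha_i$-strongly convex for $i\ne m$. Let $x$ have distance $\delta>0$ from the sum, and set*

$$\kappa=\sum_{i\ne m}\frac1{\alpha_i\delta},\qquad B=4(1+4\kappa)\min\{k,1+\kappa\}.$$

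*Then $\phi$ has a unique minimizer $a^*$. For every run with $\rho=0$ and every $n\ge0$, the gap $g_n=\phi(a^n)-\phi(a^*)$ satisfies*

$$g_{n+1}\le\frac{B}{B+1}\,g_n,\qquad \Big(\sum_i\|a_i^n-a_i^*\|\Big)^2\le2(1+4\kappa)g_n .$$

*Proof.* The sum is closed, so a minimizer $a^*$ exists. Each $a_i^*$ maximizes $\langle u(a^*),\cdot\rangle$ on $D_i$. For feasible $a$ and $z=a-a^*$, Lemma 2.1 gives

$$\phi(a)-\phi(a^*)=\tfrac12\Big\|\sum_iz_i\Big\|^2-\sum_i\langle u(a^*),z_i\rangle\ge\tfrac12\Big\|\sum_iz_i\Big\|^2+\tfrac12\sum_{i\ne m}\alpha_i\delta\|z_i\|^2 .$$

Since $\sum_i\|z_i\|\le\|\sum_iz_i\|+2\sum_{i\ne m}\|z_i\|$, the Cauchy–Schwarz inequality yields

$$\Big(\sum_i\|z_i\|\Big)^2\le2(1+4\kappa)\,[\phi(a)-\phi(a^*)]. \tag{3}$$

This proves uniqueness and the second estimate.

Set $\alpha_m=0$. The residual just after update $i$ is $v_i=u(a^{n+1})+e_i$, and $\|v_i\|\ge\delta$. By (1), $a_i^{n+1}$ maximizes $\langle v_i,\cdot\rangle$ on $D_i$. That update therefore lowers $\phi$ by

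$$\langle v_i,\Delta_i\rangle+\tfrac12\|\Delta_i\|^2\ge\tfrac12(1+\alpha_i\delta)\|\Delta_i\|^2 .$$

As $\sum_i(1+\alpha_i\delta)^{-1}\le\min\{k,1+\kappa\}$, we obtain

$$\Big(\sum_i\|\Delta_i\|\Big)^2\le2\min\{k,1+\kappa\}\,(g_n-g_{n+1}). \tag{4}$$

Now take $z=a^{n+1}-a^*$. Convexity of $\phi$ and $\langle v_i,z_i\rangle\ge0$ give

$$g_{n+1}\le-\sum_i\langle u(a^{n+1}),z_i\rangle\le\sum_i\langle e_i,z_i\rangle\le\Big(\sum_i\|\Delta_i\|\Big)\Big(\sum_i\|z_i\|\Big).$$

Squaring and inserting (3) and (4) gives $g_{n+1}\le B(g_n-g_{n+1})$. □

### 2.2. Optimality of the Rate

Equal balls attain this order. Their linearization is the Gauss–Seidel iteration for the matrix that Sun & Ye (2021) used as a hard instance for cyclic coordinate descent.

**Proposition 2.1.** *For every $k\ge2$ and $\kappa\ge2\pi$ there is an instance of Theorem 2.1 with the following property. If $M$ and $q$ are constants such that $g_n\le Mq^ng_0$ for all runs and all $n$, then*

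$$q\ge1-\frac{16\pi^2}{\kappa\min\{k,\kappa\}}.$$

*Proof.* It suffices to work in the plane. Let each $D_i$ be the disc of radius $R=\kappa/(k-1)$ about the origin, and let $x=(0,kR+1)$, so that $\delta=1$. Put $b=1/(R+1)$ and $c=1-b=Rb$.

Consider points $a_i=R(\sin\theta_i,\cos\theta_i)$ with $\theta$ near $0$. A sweep is a smooth map of $\theta$. Its derivative $T$ at $0$ performs the updates $\theta_i\leftarrow-c\sum_{j\ne i}\theta_j$ in order. To second order, the gap is the positive definite form $E(\theta)=\frac{R^2}2(\sum_i\theta_i)^2+\frac R2\sum_i\theta_i^2$. The hypothesis thus gives $E(T^n\theta)\le Mq^nE(\theta)$, so every eigenvalue of $T$ has squared modulus at most $q$.

Suppose that $\mu\ne1$ solves

$$\mu^{k-1}(\mu-b)=c. \tag{5}$$

Then $\mu^{k-1}=-c(1+\mu+\dots+\mu^{k-2})$, and $(\mu,\dots,\mu^k)$ is an eigenvector of $T$ with eigenvalue $\mu^k$.

To locate a root, fix $\psi\in[0,2\pi/k]$. The function $r\mapsto r^{k-1}|re^{\mathrm i\psi}-b|$ increases strictly on $[b,1]$. At $r=b$ it is at most $2\pi b/k<c$, and at $r=1$ it is at least $c$. It therefore equals $c$ at a unique $r(\psi)\in(b,1]$, which depends continuously on $\psi$.

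Put $\mu=r(\psi)e^{\mathrm i\psi}$. Since $\arg(\mu-b)\in[\psi,\pi]$, the continuous function $(k-1)\psi+\arg(\mu-b)$ runs from $0$ to at least $2\pi$. Where it equals $2\pi$, we have a root $\mu\ne1$ of (5). For this root,

$$|\mu-b|^2=(r-b)^2+2rb(1-\cos\psi)\le c^2(1+w),$$

where

$$w=\frac{b\psi^2}{c^2}\le\frac{4\pi^2(R+1)}{(kR)^2}\le\frac{8\pi^2}{\kappa\min\{k,\kappa\}}.$$

By (5), $q\ge r^{2k}\ge r^{4(k-1)}\ge(1+w)^{-2}\ge1-2w$. □

## 3. Linear Convergence for Arbitrary Closed Sets

Let $C_1,\dots,C_k$ be nonempty closed sets. Partition the indices as $\{m\}\cup S\cup J$, where $S$ and $J$ may be empty. For $i\in S$, assume that $C_i$ is compact and strongly convex, and let $s_i$ be its map from Lemma 2.1. Nothing more is assumed about the other sets.

A *position* is a point $(x,Q)$ of the manifold

$$\mathcal P=\mathbb R^d\times SO(d)^J,\qquad p:=\dim\mathcal P=d+|J|\,\frac{d(d-1)}2 .$$

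Null sets in $\mathcal P$ are taken with respect to the product of Lebesgue and Haar measure. At position $(x,Q)$ we run Algorithm 1 on $D_j=Q_jC_j$ for $j\in J$ and $D_i=C_i$ for $i\notin J$.

### 3.1. Coordinates for Stationary Configurations

**Definition 3.1.** For a closed set $C$ and $\epsilon>0$, let $N_\epsilon(C)$ consist of the pairs $(c,\nu)$ with $\|\nu\|=1$ and $c\in P_C(c+\epsilon\nu)$. Equivalently, $c\in C$, $\|\nu\|=1$, and

$$\langle\nu,c'-c\rangle\le\frac1{2\epsilon}\|c'-c\|^2\qquad\text{for all }c'\in C. \tag{6}$$

The *reach* of such a pair is $\tau_C(c,\nu)=\sup\{r:(c,\nu)\in N_r(C)\}\in(0,\infty]$.

The sets $N_\epsilon(C)$ are closed and grow as $\epsilon$ decreases. The reach is a Borel function, because $\{\tau_C\ge r\}=N_r(C)$. By (6),

$$P_C(c+t\nu)=\{c\}\qquad\text{for }0<t<\tau_C(c,\nu). \tag{7}$$

If $C$ is convex, applying (6) along segments shows that $c$ maximizes $\langle\nu,\cdot\rangle$ on $C$, and the reach is infinite.

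The next lemma is a local form of the known rectifiability of normal bundles (Federer, 1959; Hug, Last & Weil, 2004). Its proof uses the parametrization of Minty (1962).

**Lemma 3.1.** *Every $(\bar c,\bar\nu)\in N_\epsilon(C)$ has a neighborhood in $N_\epsilon(C)$ that admits a bi-Lipschitz map into $\mathbb R^{d-1}$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\bar\nu^\perp$. We use the Lipschitz map $(c,\nu)\mapsto\Pi(c+\frac\epsilon2\nu)$.

For two pairs in $N_\epsilon(C)$, put $\xi=c'-c$, $\zeta=\nu'-\nu$ and $y=\xi+\frac\epsilon2\zeta$. Two instances of (6) give $\langle\zeta,\xi\rangle\ge-\|\xi\|^2/\epsilon$. Hence $\langle y,\xi\rangle\ge\frac12\|\xi\|^2$ and $\|y\|^2\ge\frac{\epsilon^2}4\|\zeta\|^2$, so

$$\|\xi\|\le2\|y\|,\qquad\|\zeta\|\le2\|y\|/\epsilon .$$

Since $\langle\nu,\zeta\rangle\le0\le\langle\nu',\zeta\rangle$, inequality (6) also gives

$$\langle\nu,y\rangle\le2\|y\|^2/\epsilon,\qquad\langle\nu',y\rangle\ge-2\|y\|^2/\epsilon .$$

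Choose the neighborhood so small that $\|y\|\le\epsilon/8$ and both normals lie within $1/4$ of $\bar\nu$. Then $|\langle\bar\nu,y\rangle|\le\|y\|/2$, so $\|y\|\le2\|\Pi y\|$. This bounds $\xi$ and $\zeta$ by multiples of $\|\Pi y\|$. □

We now collect the stationary configurations of all positions in one set. Let $\Gamma_\epsilon$ consist of the tuples

$$\gamma=\big(t,\nu,c_m,(c_j,Q_j)_{j\in J}\big)$$

with $t\in\mathbb R$, $Q_j\in SO(d)$, $(c_m,\nu)\in N_\epsilon(C_m)$ and $(c_j,Q_j^T\nu)\in N_\epsilon(C_j)$. The vector $t\nu$ plays the role of the residual. Because $t$ is unconstrained, $\Gamma_\epsilon=\mathbb R\times\Gamma'_\epsilon$, where $\Gamma'_\epsilon$ is a closed subset of a Euclidean space. The position of $\gamma$ is

$$\Phi(\gamma)=\Big(t\nu+c_m+\sum_{j\in J}Q_jc_j+\sum_{i\in S}s_i(\nu),\ (Q_j)_{j\in J}\Big)\in\mathcal P .$$

By Lemma 2.1, $\Phi$ is Lipschitz on bounded sets.

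**Lemma 3.2.** *Every point of $\Gamma'_\epsilon$ has a compact neighborhood in $\Gamma'_\epsilon$ that admits a bi-Lipschitz map into $\mathbb R^{p-1}$.*

*Proof.* Mark the components of the given point by bars, and let $\Pi$ project onto $\bar\nu^\perp$. For $j\in J$ and $V\in SO(d)$, define

$$\omega_j(V)=\Pi\,(V\bar Q_j^T-\bar Q_jV^T)\,\Pi .$$

Its values are skew-symmetric matrices that annihilate $\bar\nu$. Such matrices form a space of dimension $(d-1)(d-2)/2$.

The smooth map $(\nu,V)\mapsto(\nu,V^T\nu,\omega_j(V))$ on $\mathbb S^{d-1}\times SO(d)$ has injective differential at $(\bar\nu,\bar Q_j)$. Indeed, write a tangent vector as $(\dot\nu,\Omega\bar Q_j)$ with $\Omega$ skew-symmetric. If it lies in the kernel, the three components give successively $\dot\nu=0$, $\Omega\bar\nu=0$ and $\Pi\Omega\Pi=0$, so $\Omega=0$. The map is therefore bi-Lipschitz near $(\bar\nu,\bar Q_j)$.

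As coordinates on $\Gamma'_\epsilon$, take those of Lemma 3.1 for $(c_m,\nu)$ and for each $(c_j,Q_j^T\nu)$, together with the matrices $\omega_j(Q_j)$. These coordinates are Lipschitz. By Lemma 3.1, they determine $c_m,\nu,c_j$ and $Q_j^T\nu$ in a Lipschitz way. By the preceding paragraph, they then determine $Q_j$ in a Lipschitz way. Their number is

$$d-1+|J|\Big(d-1+\frac{(d-1)(d-2)}2\Big)=p-1 .\qquad\square$$

We use two classical facts about a Lipschitz map $F:\mathbb R^p\to\mathbb R^p$ (Evans & Gariepy, 2015, Chapter 3). By Rademacher's theorem, $F$ is differentiable almost everywhere. By the area formula, $F(X)$ has measure at most $\int_X|\det DF|$ for every measurable $X$.

**Lemma 3.3.** *There is a null set $Z\subset\mathcal P$ such that the following hold for every $\epsilon>0$ and every $\gamma=(t,\nu,c_m,(c_j,Q_j))\in\Gamma_\epsilon$ with $\Phi(\gamma)\notin Z$.*

*(a) There is $L$ such that $\|\gamma'-\gamma\|\le L\|\Phi(\gamma')-\Phi(\gamma)\|$ for all $\gamma'\in\Gamma_\epsilon$ near $\gamma$.*

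*(b) We have $t\ne\tau_{C_m}(c_m,\nu)$, and $t\ne\tau_{C_j}(c_j,Q_j^T\nu)$ for $j\in J$.*

*Proof.* The sets $\Gamma_\epsilon$ are nested, so it suffices to treat each of $\epsilon=1,\frac12,\frac13,\dots$ separately. Cover $\Gamma_\epsilon$ by the relative interiors of countably many sets $I\times U$, where $I$ is a compact interval and $U$ is as in Lemma 3.2. Choose them so small that each $\Phi(I\times U)$ lies in a bi-Lipschitz chart of $\mathcal P$.

In coordinates, $\Phi$ becomes a Lipschitz map $I\times E\to\mathbb R^p$, where $E\subset\mathbb R^{p-1}$ is compact and the first coordinate is $t$. Extend it componentwise to a Lipschitz map $F$ on $\mathbb R^p$. Let $X$ be the set of points of $I\times E$ at which $F$ is not differentiable, or $DF$ is singular, or (b) fails.

Points of the first kind form a null set. Points of the third kind lie on finitely many graphs expressing $t$ as a Borel function of the other coordinates, so they form a null set by Fubini's theorem. Thus $\det DF=0$ almost everywhere on $X$, and $F(X)$ is null. Let $Z$ be the union of the corresponding null subsets of $\mathcal P$.

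If $\Phi(\gamma)\notin Z$, choose a set $I\times U$ with $\gamma$ in its relative interior. The point representing $\gamma$ lies outside $X$. Hence (b) holds, and $F$ has an invertible derivative there, which gives (a). □

### 3.2. An Error Bound

**Definition 3.2.** A feasible point $b$ with $u(b)\ne0$ is *$(\epsilon,\eta)$-stationary* if there are unit vectors $\nu_1,\dots,\nu_k$ with

$$(b_i,\nu_i)\in N_\epsilon(D_i),\qquad\Big\|\nu_i-\frac{u(b)}{\|u(b)\|}\Big\|\le\eta .$$

It is *stationary* if it is $(\epsilon,0)$-stationary for some $\epsilon>0$.

At a stationary point the residual is a proximal normal to every summand. Such a point is critical in the sense used by Lange et al. (2019), and it is a global minimizer when the sets are convex.

**Proposition 3.1.** *Let $(x,Q)\notin Z$, and let $a^*$ be $(\epsilon,0)$-stationary with residual $\delta\nu^*$, where $\delta>0$ and $\|\nu^*\|=1$.*

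*(a) There are $r,L_1>0$ such that every $(\epsilon,\eta)$-stationary point $b$ with $\|b-a^*\|+\eta\le r$ satisfies*

$$\|b-a^*\|\le L_1\eta,\qquad\phi(b)-\phi(a^*)\le L_1\eta^2 .$$

*(b) If $a_i^*\in P_{D_i}(a_i^*+\delta\nu^*)$, then it is the only element of this set.*

*Proof.* For $i\in S$ we have $a_i^*=s_i(\nu^*)$. Therefore

$$\gamma^*=\big(\delta,\nu^*,a_m^*,(Q_j^Ta_j^*,Q_j)_{j\in J}\big)$$

lies in $\Gamma_\epsilon$, and $\Phi(\gamma^*)=(x,Q)$.

For (a), let $\nu_i$ be the normals belonging to $b$. The constants in the $O(\cdot)$ terms below do not depend on $b$ or $\eta$. For $j\in J$, let $R_j$ be the plane rotation carrying $\nu_j$ to $\nu_m$. The operator norm of $R_j-I$ is $\|\nu_j-\nu_m\|\le2\eta$. Put

$$\gamma=\big(\|u(b)\|,\nu_m,b_m,(Q_j^Tb_j,R_jQ_j)_{j\in J}\big).$$

Since $(R_jQ_j)^T\nu_m=Q_j^T\nu_j$, we have $\gamma\in\Gamma_\epsilon$. For $i\in S$ we have $b_i=s_i(\nu_i)$. The first component of $\Phi(\gamma)$ is thus

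$$\|u(b)\|\nu_m+b_m+\sum_{j\in J}R_jb_j+\sum_{i\in S}s_i(\nu_m)=u(b)+\sum_{i=1}^kb_i+O(\eta)=x+O(\eta).$$

Its other components are $R_jQ_j=Q_j+O(\eta)$.

Taking $r$ small places $\gamma$ in any prescribed neighborhood of $\gamma^*$. Lemma 3.3(a) then gives $\gamma-\gamma^*=O(\eta)$. It follows that $b_i-a_i^*=O(\eta)$ for $i\notin S$, and that $\nu_i-\nu^*=O(\eta)$ for all $i$. The Lipschitz property of $s_i$ gives $b_i-a_i^*=O(\eta)$ for $i\in S$ as well. Finally, convexity of $\phi$ as a function on $(\mathbb R^d)^k$, together with (6), gives

$$\phi(b)-\phi(a^*)\le\sum_i\langle u(b),a_i^*-b_i\rangle\le\|u(b)\|\sum_i\Big(\frac{\|a_i^*-b_i\|^2}{2\epsilon}+\eta\|a_i^*-b_i\|\Big)=O(\eta^2).$$

For (b), the hypothesis says that $\tau_{D_i}(a_i^*,\nu^*)\ge\delta$. Equality is excluded by Lemma 3.3(b) if $i\notin S$, and by convexity if $i\in S$. Now apply (7). □

### 3.3. Convergence

We impose one condition on the algorithm:

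$$\rho>0,\qquad\text{or}\qquad\rho=0\ \text{ and }\ C_1,\dots,C_{k-2}\text{ are convex.} \tag{V}$$

For $k=2$ it always holds. Its second alternative parallels the condition on $k-2$ blocks in Grippo & Sciandrone (2000).

**Lemma 3.4.** *Assume (V), and consider a run with $\|u(a^n)\|\downarrow\delta>0$. Put $h_n=[\phi(a^n)-\phi(a^{n+1})]^{1/2}$ and $\epsilon=\delta/(4+2\rho)$. There is $L_0=L_0(k,\rho,\delta)$ such that, for all large $n$, some $(\epsilon,L_0h_n)$-stationary point $b^n$ satisfies*

$$\|b^n-a^n\|\le L_0h_n,\qquad\phi(a^{n+1})\le\phi(b^n).$$

*Proof.* We first construct a feasible $b=b^n$ with $\|b-a^n\|=O(h_n)$, $\phi(a^{n+1})\le\phi(b)$, and

$$b_i\in P_{D_i}(b_i+\lambda_iv_i),\qquad\lambda_i\ge\frac1{2+\rho},\qquad v_i=u(b)+O(h_n). \tag{8}$$

The implied constants will depend only on $k$ and $\rho$. If $\rho>0$, take $b=a^{n+1}$ and use (1) and (2).

If $\rho=0$, let $n\ge1$ and form $b$ from $a^n$ as follows. Perform the first $k-2$ updates of the sweep, update block $k-1$ with viscosity $1$, and leave block $k$ unchanged. Each of these updates lowers $\phi$ by at least half its squared length, by convexity for $i\le k-2$ and by the viscosity term for $i=k-1$. The actual sweep minimizes $\phi$ exactly over block $k-1$ and then over block $k$. Hence

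$$\phi(a^{n+1})\le\phi(b)\le\phi(a^n)-\tfrac12\|b-a^n\|^2 .$$

In particular, $\|b-a^n\|\le\sqrt2\,h_n$. Condition (8) holds with the following choices:

- For $i\le k-2$, take $\lambda_i=1$ and let $v_i$ be the residual after update $i$.
- For $i=k-1$, take $\lambda_i=\frac12$ and $v_i=u(b)-(b_i-a_i^n)$.
- For $i=k$, take $\lambda_k=1$ and $v_k=u(a^n)$. This is valid because block $k$ was updated last in the previous sweep.

In both cases $\|u(b)\|\ge\delta$ and $h_n\to0$. For large $n$ we therefore have $\|v_i\|\ge\delta/2$. Then $\nu_i=v_i/\|v_i\|$ satisfies $(b_i,\nu_i)\in N_\epsilon(D_i)$ and lies within $2\|v_i-u(b)\|/\delta$ of $u(b)/\|u(b)\|$. □

**Theorem 3.1.** *Let $C_1,\dots,C_k$ be nonempty closed sets, with $C_i$ compact and strongly convex for $i\in S$. There is a null set $Z\subset\mathbb R^d\times SO(d)^J$, depending only on the sets and the partition, such that the following hold for every $(x,Q)\notin Z$ and every $\rho$ satisfying (V).*

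*(a) Every bounded run whose residuals do not tend to zero converges to a stationary point $a^*$, and*

$$\|a^n-a^*\|\le Mq^n\qquad(n\ge0)$$

*for some $M<\infty$ and $q<1$. The factor $q$ depends on the run only through $a^*$.*

*(b) If $x$ is exterior and at most one set is unbounded, then (a) applies to every run.*

*(c) If $x$ is exterior and all sets are compact, then the runs have only finitely many limits, and one factor $q$ serves for all of them.*

*Proof.* Take $Z$ from Lemma 3.3, and consider a run as in (a). By (2), $\|u(a^n)\|$ decreases to some $\delta>0$. Lemma 3.4 and the closedness of $N_\epsilon(D_i)$ show that every cluster point is $(\epsilon,0)$-stationary.

We first show that $a^{n+1}-a^n\to0$. For $\rho>0$ this follows from (2). For $\rho=0$, suppose that $(a^n,a^{n+1})\to(a,a')$ along a subsequence. Since the run is bounded, it is enough to prove $a'=a$.

Assume inductively that $a'_l=a_l$ for $l<i$. Along the subsequence, the point projected in update $i$ tends to $a_i+u(a)$. Its distance to $D_i$ is the norm of the residual after that update, which tends to $\delta=\|u(a)\|$. Thus both $a_i'$ and $a_i$ belong to $P_{D_i}(a_i+u(a))$. Proposition 3.1(b) gives $a_i'=a_i$, completing the induction.

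Now fix a cluster point $a^*$, and put $g_n=\phi(a^n)-\phi(a^*)\ge0$. Take $r$ from Proposition 3.1(a). If $n$ is large and $\|a^n-a^*\|\le r/2$, that proposition applies to $b^n$ with $\eta=L_0h_n$. Together with Lemma 3.4 it gives

$$\|a^n-a^*\|\le Lh_n,\qquad g_{n+1}\le Lh_n^2, \tag{9}$$

where $L=\max\{L_0(1+L_1),L_0^2L_1\}$.

For large $n$, both $Lh_n$ and $\|a^{n+1}-a^n\|$ are at most $r/4$. By (9), $\|a^n-a^*\|\le r/2$ then implies $\|a^{n+1}-a^*\|\le r/2$. As $a^*$ is a cluster point, (9) holds for all large $n$. Substituting $h_n^2=g_n-g_{n+1}$ gives

$$g_{n+1}\le\frac L{L+1}\,g_n,\qquad\|a^n-a^*\|\le L\sqrt{g_n}.$$

This proves (a) with $q=\sqrt{L/(L+1)}$.

In (b), the sum is closed, so $x$ has some distance $\delta_0>0$ from it. The residual norms lie in $[\delta_0,\|u(a^0)\|]$. At least $k-1$ blocks are bounded, and hence so is the remaining one.

In (c), every limit is $(\epsilon_0,0)$-stationary with $\epsilon_0=\delta_0/(4+2\rho)$. These stationary points form a compact set. Each is isolated in that set, by Proposition 3.1(a) with $\eta=0$, so the set is finite. □

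## 4. Alternative Approaches

The linear rate of Lange et al. (2019) comes from the contractivity of projection onto a strongly convex set, which was also studied by Balashov & Golubev (2012). The passage from an error bound or quadratic growth to a linear rate is classical (Luo & Tseng, 1993; Drusvyatskiy & Lewis, 2018), and both of our theorems use it. For convex composite quadratic problems, Park (2027) expresses the sharp contraction factor through a variational identity and relates uniform contraction to quadratic growth. Section 2 determines the worst-case order for Minkowski sums in terms of curvature and distance. Wang & Pong (2023) obtain rates for the related Dykstra method under cone reducibility and relative interior conditions.

For nonconvex sets, the Kurdyka–Łojasiewicz approach (Attouch et al., 2010) needs a desingularizing function, usually supplied by subanalyticity or definability. Its linear rate requires an exponent of at most $1/2$. For sets that do not meet, Luke, Thao & Tam (2018) prove local linear convergence of cyclic projections under set regularity and metric subregularity assumptions. Theorem 3.1 derives the error bound it needs.

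The closest genericity results we know are those of Drusvyatskiy, Ioffe & Lewis (2015; 2016). The first paper shows that almost every translation makes two semialgebraic sets transversal, which gives local linear convergence of alternating projections near an intersection point. The second treats generic perturbations of semialgebraic optimization problems. We follow their strategy of applying a Sard-type theorem to optimality conditions, but allow arbitrary closed sets and treat nonzero residuals. Discarding a null set of rigid motions is a familiar device in integral geometry (Federer, 1959). Here the rotations are essential, since Example 5.1 shows that varying $x$ alone fails even for convex semialgebraic sets.

## 5. Applications and Examples

### 5.1. Alternating Projections and Demixing

**Corollary 5.1.** *Let $A$ be closed and $B$ compact, both nonempty. For almost every $(x,Q)\in\mathbb R^d\times SO(d)$ such that $B'=x+QB$ is disjoint from $A$, all sequences with $y_{n+1}\in P_A(z_n)$ and $z_{n+1}\in P_{B'}(y_{n+1})$ converge linearly. If $B$ is strongly convex, this holds for $Q=I$ and almost every such $x$.*

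*Proof.* For $n\ge1$, the pairs $(y_n,x-z_n)$ form a run with $\rho=0$, $D_1=A$ and $D_2=-QB$. Disjointness says that $x$ is exterior. Apply Theorem 3.1(b) with $J=\{2\}$ or $S=\{2\}$, respectively. □

Random orientations are a standard model of incoherence in demixing (McCoy & Tropp, 2014). Suppose that we observe $x=c_1+\sum_{j\ge2}Q_jc_j+\xi$. Here each $c_i$ lies in a compact set $C_i$, the $Q_j$ are independent Haar rotations, and $\xi$ is independent noise with a density. The law of $(x,Q)$ is then absolutely continuous. If the upper box dimensions of the $C_i$ add up to less than $d$, every rotated sum is a null set, so $x$ is almost surely exterior. With probability one, every run with $\rho>0$ therefore converges linearly to a stationary point.

### 5.2. Necessity of the Hypotheses

The following examples lie in the plane and have $\rho=0$. Write $w(\theta)=(\cos\theta,\sin\theta)$.

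**Example 5.1 (two general summands cannot both stay fixed).** Let

$$D_1=\{(s,h):-1\le h\le-s^4\},\qquad D_2=[-2,2]\times\{0\},$$

and let $D_3$ be the unit disc. Every $x=(x_1,1+H)$ with $|x_1|<1$ and $H>0$ is exterior. Starting from $s_0=1$, direct substitution gives the run

$$a^n=\big((s_n,-s_n^4),\,(x_1-s_n,0),\,(0,1)\big),\qquad s_n=s_{n+1}+4s_{n+1}^3(H+s_{n+1}^4).$$

Thus $s_n\downarrow0$ and $s_{n+1}^{-2}-s_n^{-2}\to8H$. The output $\sum_ia_i^n$ misses the projection $(x_1,1)$ by $s_n^4\sim(8Hn)^{-2}$.

Linear convergence fails on an open set of exterior points, although one summand is a disc. In particular, the two-set theorem of Lange et al. (2019) does not extend to three sets with only one strongly convex summand. Deleting the disc and taking $x=(x_1,H)$ gives the same recursion for two sets.

**Example 5.2 (the exceptional set can be nonempty).** Let $D_1=\{-(2+\theta^4)w(\theta):|\theta|\le1\}$, let $D_2$ be the unit disc, and take the exterior point $x=0$. Starting from $\theta_0=\frac12$, the iterates are $(-(2+\theta_n^4)w(\theta_n),w(\theta_n))$, where $\theta_{n+1}$ minimizes

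$$(1+\theta^4)^2+2(2+\theta^4)\big(1-\cos(\theta-\theta_n)\big).$$

Comparison with $\theta=\theta_n$ gives $|\theta_{n+1}|\le|\theta_n|$. The first-order condition then reads $\sin(\theta_n-\theta_{n+1})=\beta_n\theta_{n+1}^3$ with $\beta_n\in[2,4]$. Hence $\theta_n$ is positive and tends to zero with exact order $n^{-1/2}$.

**Example 5.3 (condition (V) cannot be dropped).** This example is in the spirit of Powell (1973). Let $D_1,D_2,D_3$ be copies of the arc $\{w(\theta):|\theta|\le\frac12\}$, each rotated by an angle of absolute value less than $\frac14$. Let $x=c+c'$, where $c=w(\beta)$, $c'=w(\beta')$ and $-\frac14<\beta<\beta'<\frac14$. These positions form an open set. The point $x$ is exterior because $3\cos\frac34>2$.

All three arcs contain $c$ and $c'$, and every point of each arc is nearest to the origin. Start at $(c,c',c)$ and choose $c',c,c',c,\dots$ in successive updates. The point being projected is always the origin, so these choices are permitted. The run alternates forever between $(c,c',c)$ and $(c',c,c')$.

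## 6. Discussion

At exterior points, block descent converges linearly for almost every placement of the summands, whatever their shape. Strong convexity allows a summand to keep its orientation. For convex problems with all but one summand strongly convex, it also removes the exceptional set and gives a rate of known optimal order.

Theorem 3.1 does not give a numerical value of $q$, and for nonconvex sets the limit need not be a global minimizer. It makes no claim at exceptional positions, where the convergence theorem of Lange et al. (2019) for two subanalytic sets still applies. It also does not cover several summands that are not strongly convex and have prescribed orientations, such as the coordinate discs of the overlapping group lasso. Finally, our argument needs a positive limiting residual to keep the normals in a single set $N_\epsilon$. We leave open what happens in general position when the residual tends to zero.
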